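# Dependent Random Configurations and Fourier Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mulherkar determined how large a sum of bounded wave packets can be, on average, over a union of independent random unit balls. We solve the corresponding extremal problem for evenly spread random sets made of independent pieces of arbitrary shape. We construct such sets on which Mulherkar's estimate fails by a power, and we prove an upper bound. For sets of area between $N$ and $N^4$, where $N$ is the number of caps, the two agree up to $N^\epsilon$ for the parabola. They also agree for the circle, except in an explicit range with fewer than $N$ pieces.

## 1. Introduction

Random sets test whether a Fourier inequality can be saturated by accident. For decoupling this test was proposed by Guth [G] and carried out by Mulherkar [M], following his work on random weights [M2]. The estimate in [M] is sharp up to $N^\epsilon$, but it spends one independent random choice on every unit ball. In this article we determine what survives with fewer choices.

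### 1.1. Setting of the Problem and Main Questions

Let $\Gamma=\gamma([0,1])$ be the circle $\gamma(t)=(\cos2\pi t,\sin2\pi t)$ or the parabola $\gamma(t)=(t,t^2)$. Let $N$ be a large integer. The caps $\theta$ are the $N^{-2}$-neighborhoods of the arcs $\gamma([\frac{i-1}N,\frac iN])$. Put
$$\mathcal F=\Big\{f=\sum_\theta f_\theta:\ f_\theta\in\mathcal S(\mathbb R^2),\ \operatorname{supp}\hat f_\theta\subset\theta,\ \|f_\theta\|_\infty\le1\Big\},\qquad \mathcal M(V)=\sup_{f\in\mathcal F}\|f\|_{L^1(V)}.$$
For $f\in\mathcal F$, the set $U_\lambda=\{x\in B_{N^2}:|f(x)|>\lambda\}$ satisfies
$$|U_\lambda|\lesssim_\epsilon N^{7+\epsilon}\lambda^{-6}\tag{1}$$
by [BD, GMW]. Weyl sums show that this is sharp for the parabola when $N^{1/2}\le\lambda\le N$ [FGM].

Guth asked whether a random set can saturate (1). Mulherkar showed for the circle that if $V$ consists of about $q$ independent random unit balls, with $N\le q\lesssim N^4$, then up to $N^\epsilon$
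$$\mathbb E\,\mathcal M(V)\approx N^{1/2}q+N^{3/2}q^{1/2}.\tag{2}$$
So a height $\lambda$ well above $N^{1/2}$ can be sustained on only about $N^3\lambda^{-2}$ random balls.

**Questions:**

1. Does (2) persist when the balls are chosen in dependent blocks?
2. How many independent choices are needed to rule out saturation of (1)?

Let $1\le s\le q$. A **$(q,s)$-random set** is a finite union $V=\bigcup_jV_j$ of independent random measurable sets $V_j\subset B_{N^2}$ such that
$$|V_j|\le s\ \text{ almost surely},\qquad\sum_j\mathbb P(x\in V_j)\le qN^{-4}\ \text{ for every }x.$$
The shapes of the pieces are arbitrary. We write $J=q/s$ for the effective number of independent pieces. Up to constants, the model of [M] is an instance of the case $s=1$.

**Theorem 1 (Corollary of Main Theorem).** *Let $\eta>0$, $N^{1/2+\eta}\le\lambda\le N$ and $1\le J\le N^3\lambda^{-2}$. Define*
$$q(\lambda,J)=\begin{cases}N^7J^{-1}\lambda^{-6}&\text{if }J<N^2\lambda^{-2},\\ N^5\lambda^{-4}&\text{if }N^2\lambda^{-2}\le J\le N^2\lambda^{-1},\\ N^9J^{-2}\lambda^{-6}&\text{if }J>N^2\lambda^{-1}.\end{cases}$$

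*(a) For either curve, if a $(q,q/J)$-random set satisfies $\mathbb E\,\mathcal M(V)\ge\lambda q$, then $q\lesssim_{\epsilon,\eta}N^\epsilon q(\lambda,J)$.*

*(b) For $q=q(\lambda,J)$ there is a $(q,q/J)$-random set with $\mathbb E|V|\sim q$ and $\mathbb E\,\mathcal M(V)\gtrsim\lambda q/\log N$. This holds for the parabola in all three ranges, and for the circle in the second and third.*

The two ends of this scale are (1) and Mulherkar's threshold $N^3\lambda^{-2}$. For $N^{1/2+\eta}\le\lambda\le N^{1-\eta}$, just $N^\eta$ independent pieces already give a negative answer to Guth's question.

### 1.2. Setup for the Main Theorem

Three heights compete:
$$\Lambda_0=N^{1/2},\qquad\Lambda_1=\frac{N^{3/2}}{q^{1/2}}\min\Big\{s^{1/3},\Big(\frac qN\Big)^{1/4}\Big\},\qquad\Lambda_2=\Big(\frac{N^7}{qJ}\Big)^{1/6}.$$
They come from square root cancellation, from focusing, and from Weyl sums.

**Theorem 2 (Main Theorem).** *Let $1\le s\le q$.*

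*(i) For either curve, every $(q,s)$-random set satisfies*
$$\mathbb E\,\mathcal M(V)\lesssim_\epsilon N^\epsilon q(\Lambda_0+\Lambda_1+\Lambda_2).$$

*(ii) If $N\le q\le N^4$, then for either curve there is a $(q,s)$-random set with $\mathbb E|V|\sim q$ and*
$$\mathbb E\,\mathcal M(V)\gtrsim q(\Lambda_0+\Lambda_1)/\log N.$$

*(iii) For the parabola, (ii) holds with $\Lambda_0+\Lambda_1+\Lambda_2$ in place of $\Lambda_0+\Lambda_1$.*

Comparing exponents shows that
$$\Lambda_2>\max(\Lambda_0,\Lambda_1)\iff J<J_*:=\min\{N^4/q,\ (q/N)^{1/2}\},\tag{3}$$
and $J_*\le N$. So for $N\le q\le N^4$ the upper bound is also sharp for the circle whenever $J\ge J_*$.

When $s=1$ and $q\ge N$ we have $\Lambda_2=\Lambda_0^{1/3}\Lambda_1^{2/3}$, and (i) gives the upper bound in (2). By (ii), that bound fails by a power when $N^{1+\eta}\le q\le N^2$ and $s\ge N^\eta$.

Theorem 1 follows by solving $\max(\Lambda_1,\Lambda_2)=\lambda$ for $q$, using $\Lambda_1=\min\{(N^9/qJ^2)^{1/6},(N^5/q)^{1/4}\}$.

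Since $\mathbb E|V|\le\pi q$, part (i) follows by Cauchy–Schwarz from an $L^2$ estimate.

**Proposition 3.** *For either curve, every $(q,s)$-random set satisfies*
$$\mathbb E\sup_{f\in\mathcal F}\int_V|f|^2\lesssim_\epsilon N^\epsilon q(\Lambda_0+\Lambda_1+\Lambda_2)^2.$$

### 1.3. Sums of Few Wave Packets

Heuristically, $J$ independent pieces must share the $N^2$ available wave packets. We therefore need a version of (1) with the correct dependence on the number of packets.

**Theorem 4.** *For either curve, let $f\in\mathcal F$ satisfy $\sum_\theta\|f_\theta\|_2^2\le nN^3$. Then for $\lambda\ge1$,*
$$|U_\lambda|\lesssim_\epsilon N^{3+\epsilon}\Big(\frac n{\lambda^4}+\frac{n^2}{\lambda^6}\Big).$$

Decoupling gives $N^{5+\epsilon}n\lambda^{-6}$; see [FGM, Theorem 3]. Theorem 4 gains a power whenever $n$ and $\lambda^2$ are both a power below $N^2$.

The closest earlier results are refined decoupling [GIOW], the wave envelope estimates of [GM], and the small cap estimates of [FGM]. Refined decoupling gives the second term where at most $n^{1/2}$ packets overlap, so the work lies in the remaining region. Demeter and Wang [DW] proved bounds of a similar Szemerédi–Trotter shape for tubes under spacing conditions. Theorem 4 has no spacing condition.

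Several ideas in the proof are borrowed.

- Sorting tubes among smaller squares is Wolff's two-ends device [W]; compare its use with refined decoupling in [WW].
- Lemma 7 adapts the high/low argument of [FGM], with a pointwise multiplicity replacing the number of caps. It uses the broad–narrow decomposition of [BG] and the Córdoba–Fefferman argument.
- Lemma 6 is a Pietsch-type factorization, proved by semidefinite duality in the spirit of [T1].
- The building blocks of Section 4 are the classical Knapp example and Weyl sum [B, FGM].

### 1.4. Structure and Organization of the Paper

- Section 2 reduces Proposition 3 and Theorem 4 to Proposition 5.
- Section 3 proves Proposition 5.
- Section 4 constructs the examples.
- Section 5 contains further remarks.
- The appendices state the results that we quote.

### 1.5. Notation

- We write $e(t)=e^{2\pi it}$. For Hermitian matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.
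- In Sections 2 and 3 we fix $\epsilon>0$, take $\delta>0$ small in terms of $\epsilon$, and let constants depend on both. Then $A\lessapprox B$ means $A\lesssim N^{C\epsilon}B$ with $C$ absolute.
- We fix a Schwartz function $0\le\psi\le1$ with $\psi\ge\frac12$ on $B_{10}$ and $\operatorname{supp}\hat\psi\subset B_{c_0}$, where $c_0$ is a small constant.
- For a cap, or a block $\tau$ of consecutive caps, $\xi_\tau$ is the point of $\Gamma$ at its middle parameter. The vectors $\mathbf t_\tau,\mathbf n_\tau$ are the unit tangent and normal there.

## 2. Reduction to Proposition 5

### 2.1. Wave Packets

Put $A_\theta x=C_0(x\cdot\mathbf t_\theta/N,\ x\cdot\mathbf n_\theta/N^2)$, with $C_0$ so large that $\theta-\xi_\theta\subset A_\theta^t[-\frac14,\frac14]^2$. Let $\phi$ be a Schwartz function with $\hat\phi=1$ on $[-\frac14,\frac14]^2$ and $\operatorname{supp}\hat\phi\subset[-\frac12,\frac12]^2$. To each $\theta$ and $k\in\mathbb Z^2$ attach a tube and a packet:
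$$T=\{x:|A_\theta x-k|\le N^{2\delta}\},\qquad\phi_T(x)=e(\xi_\theta\cdot x)\,\phi(A_\theta x-k).$$
The sampling theorem gives $f_\theta=\sum_kc_T\phi_T$, where
$$|c_T|=|f_\theta(A_\theta^{-1}k)|,\qquad\sum_k|c_T|^2\sim N^{-3}\|f_\theta\|_2^2.$$

Let $\mathbb T$ be the set of tubes meeting $Q_0=[-N^2,N^2]^2$, so that $|\mathbb T|\lessapprox N^2$. For $c\in\mathbb C^{\mathbb T}$ write $f_c=\sum c_T\phi_T$. On $Q_0$, every $f\in\mathcal F$ equals $f_c+O(N^{-100})$ for some $c$ with $\|c\|_\infty\le1$. Orthogonality and the Stein–Tomas inequality give
$$\|f_c\|_2^2\lesssim N^3\|c\|_2^2,\qquad\|f_c\|_6^2\lesssim N\|c\|_2^2.\tag{4}$$
Theorem 4 is now a consequence of the following statement.

**Proposition 5.** *If $\|c\|_\infty\le1$ and $n=\|c\|_2^2$, then for all $\lambda>0$,*
$$|\{x\in Q_0:|f_c(x)|>\lambda\}|\lessapprox N^3(n\lambda^{-4}+n^2\lambda^{-6}).$$

In the rest of this section we assume Proposition 5.

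### 2.2. A Diagonal Majorant for One Piece

For $E\subset B_{N^2}$, define the positive semidefinite matrix $G_E$ by $c^*G_Ec=\int_E|f_c|^2$. By (4) and Hölder's inequality,
$$G_E\preceq CN|E|^{2/3}I.\tag{5}$$
We also have
$$\int_0^\infty\lambda\min\{|E|,\ a\lambda^{-4}+b\lambda^{-6}\}\,d\lambda\lesssim(a|E|)^{1/2}+b^{1/3}|E|^{2/3}.$$
So Proposition 5 and homogeneity give, for every $c$,
$$c^*G_Ec\lessapprox N^{3/2}|E|^{1/2}\|c\|_\infty\|c\|_2+N|E|^{2/3}\|c\|_\infty^{2/3}\|c\|_2^{4/3}.\tag{6}$$

**Lemma 6.** *For every $\beta>0$ there is a nonnegative diagonal matrix $D$ such that*
$$G_E\preceq\beta I+D,\qquad\operatorname{tr}D\lessapprox N^3|E|\,(\beta^{-1}+|E|\beta^{-2}).$$

*Proof.* By semidefinite duality, the least possible trace of $D$ equals
$$\max\{\operatorname{tr}((G_E-\beta I)Z):\ Z\succeq0,\ Z_{TT}\le1\text{ for all }T\}.$$
There is no duality gap, since both programs are strictly feasible.

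Given such a $Z$, let $c$ be a centered complex Gaussian vector with covariance $Z$, and put $n=\operatorname{tr}Z$. Then $\mathbb E\|c\|_2^2=n$ and $\mathbb E\|c\|_\infty^2\lesssim\log N$. Taking expectations in (6) and using Hölder's inequality,
$$\operatorname{tr}(G_EZ)\lessapprox N^{3/2}|E|^{1/2}n^{1/2}+N|E|^{2/3}n^{2/3}.$$
Subtract $\beta n$, and use $an^{1/2}+bn^{2/3}-\beta n\lesssim a^2\beta^{-1}+b^3\beta^{-2}$. ∎

### 2.3. Proof that Proposition 5 Implies Proposition 3

Write $G_j=G_{V_j}$. Fix $\beta>0$, and suppose that $D_j\succeq0$ is a diagonal matrix, depending only on $V_j$, with $G_j\preceq\beta I+D_j$. When we use Lemma 6, we make this choice measurable by taking the first suitable rational matrix in a fixed enumeration. Put $\bar D=\sum_j\mathbb ED_j$.

Let $\Pi_j$ be the coordinate projection onto $\{T:(D_j)_{TT}>\beta\}$, and set $G_j'=(I-\Pi_j)G_j(I-\Pi_j)$. Then
$$\Pi_jG_j\Pi_j\preceq2D_j,\qquad G_j'\preceq2\beta I.$$
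The triangle inequality for the seminorm $\|G_j^{1/2}c\|_2$ gives
$$G_j\preceq2G_j'+4D_j,\qquad G_j'\preceq2G_j+4D_j.\tag{7}$$

By (4) and the definition of a $(q,s)$-random set, $\sum_j\mathbb EG_j\preceq C(q/N)I$. Hence the deterministic diagonal matrix
$$\Sigma=(2\beta+2Cq/N)I+4\bar D$$
dominates each $G_j'$, and it dominates $\sum_j\mathbb EG_j'$. The matrices $X_j=\Sigma^{-1/2}G_j'\Sigma^{-1/2}$ are independent, so Theorem B gives $\mathbb E\|\sum_jX_j\|\lesssim\log N$.

If $\|c\|_\infty\le1$, then $c^*\Sigma c\le\operatorname{tr}\Sigma$ and $c^*D_jc\le\operatorname{tr}D_j$. By (7),
$$\int_V|f_c|^2\le2\Big\|\sum_jX_j\Big\|\operatorname{tr}\Sigma+4\sum_j\operatorname{tr}D_j.$$
Therefore
$$\mathbb E\sup_{f\in\mathcal F}\int_V|f|^2\lessapprox Nq+\beta N^2+\operatorname{tr}\bar D.\tag{8}$$

We use (8) twice. First, by (5) we may take $\beta=CNs^{2/3}$ and $D_j=0$. This gives the bound $Nq+N^3s^{2/3}$.

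Second, Lemma 6 and $\sum_j\mathbb E|V_j|\le\pi q$ give $\operatorname{tr}\bar D\lessapprox N^3q(\beta^{-1}+s\beta^{-2})$. The choice $\beta=(Nq)^{1/2}+(Nqs)^{1/3}$ then gives the bound
$$Nq+N^{5/2}q^{1/2}+N^{7/3}(qs)^{1/3}.$$
The smaller of the two bounds is at most $q(\Lambda_0^2+\Lambda_1^2+\Lambda_2^2)$. ∎

## 3. Proof of the Upper Bound

Put $K=\lceil N^\delta\rceil$. We derive Proposition 5 from a local estimate.

**Lemma 7.** *Let $Q\subset Q_0$ be a square of side $w\in[N,2N^2]$. Suppose that $\|c\|_\infty\le1$, $n=\|c\|_2^2$, $\mu\ge1$, and $\sum_{T\ni x}|c_T|^2\le\mu$ for every $x\in Q$. Then for all $\lambda>0$,*
$$|\{x\in Q:|f_c(x)|>\lambda\}|\lessapprox N^3n\lambda^{-4}+\mu^2Nwn\lambda^{-6}.$$

### 3.1. Removing Bushes

*Proof of Proposition 5 assuming Lemma 7.* For $\lambda\le1$ use (4) and Chebyshev's inequality. Assume from now on that $\lambda\ge1$.

Divide $Q_0$ into $K^2$ equal squares, and repeat. Generation $j$ has side $w_j=2N^2K^{-j}$. Stop at the generation $\ell$ with $N\le w_\ell<KN$, so that $\ell\lesssim1/\delta$.

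Two points at distance at least $w\in[N,2N^2]$ lie in at most
$$M(w)=CN^{2+6\delta}/w$$
common tubes. Indeed, they confine the direction to an angle $O(N^{1+2\delta}/w)$, and each cap has $O(N^{4\delta})$ tubes through a point.

We define families $\mathbb W_Q\subset\mathbb T$, with weights $n_Q=\sum_{T\in\mathbb W_Q}|c_T|^2$, starting from $\mathbb W_{Q_0}=\mathbb T$. Suppose that $\hat Q$ has been treated and that its children have side $w$. Put
$$\mu^2=1+2M(w)n_{\hat Q}.$$
For each child $Q$, start with $\mathbb W_Q=\emptyset$. While there is a point $x\in Q$ such that the tubes of $\mathbb W_{\hat Q}\setminus\mathbb W_Q$ through $x$ have weight greater than $\mu$, add those tubes to $\mathbb W_Q$.

At the end, $\mathbb W_{\hat Q}\setminus\mathbb W_Q$ satisfies the hypothesis of Lemma 7 on $Q$. Also, $\mathbb W_Q$ is a union of at most $n_Q/\mu$ bushes centered in $Q$.

If two children $Q,Q'$ do not touch, then $\mathbb W_Q\cap\mathbb W_{Q'}$ has at most $M(w)n_Qn_{Q'}\mu^{-2}$ tubes, each of weight at most one. Each child touches at most nine children, counting itself. Let $S=\sum_Qn_Q$, summed over the children. By Cauchy–Schwarz,
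$$S^2\le n_{\hat Q}\sum_{Q,Q'}\ \sum_{T\in\mathbb W_Q\cap\mathbb W_{Q'}}|c_T|^2\le n_{\hat Q}\big(9S+M(w)S^2\mu^{-2}\big)\le9n_{\hat Q}S+\tfrac12S^2.$$
Thus $S\le18n_{\hat Q}$. The weights in any one generation therefore sum to at most $18^\ell n\lesssim n$.

A point $x$ lies in a chain $Q_\ell\subset\dots\subset Q_0$. Split $f_c(x)$ into the $\ell+1$ sums over the families $\mathbb W_{Q_{j-1}}\setminus\mathbb W_{Q_j}$ and $\mathbb W_{Q_\ell}$. If $|f_c(x)|>\lambda$, one of these exceeds $\lambda/(\ell+1)$ in modulus.

Since $M(w)Nw\lessapprox N^3$ and $\lambda\ge1$, Lemma 7 bounds the contribution of $\mathbb W_{\hat Q}\setminus\mathbb W_Q$ on $Q$ by
$$\lessapprox N^3\big(n_{\hat Q}\lambda^{-4}+n_{\hat Q}^2\lambda^{-6}\big).$$

In the last generation, the weight of $\mathbb W_Q$ through any point is at most $\min\{n_Q,CN^{1+4\delta}\}$. So Lemma 7 applies with $\mu^2=1+CN^{1+4\delta}n_Q$. As $w_\ell<KN$, it gives the same bound with $n_Q$ in place of $n_{\hat Q}$.

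Each square has $K^2\lessapprox1$ children. Summing over squares and generations finishes the proof. ∎

### 3.2. The Local Estimate

*Proof of Lemma 7.* Again we may assume that $\lambda\ge1$. Since $|f_c|\lesssim\min\{N,(Nn)^{1/2}\}$, we may assume that $\lambda\lesssim N$ and $n\gtrsim N^{-1}$. Errors of size $O(N^{-50})$ from Schwartz tails are then harmless. By the triangle inequality, we may also assume that all the caps lie on an arc along which the tangent turns by at most $1/10$.

**Step 1: Localization.** Let $x_Q$ be the center of $Q$ and put $F=\psi((\cdot-x_Q)/w)f_c=\sum_\theta F_\theta$. Then $\|F_\theta\|_\infty\lesssim1$ and
$$\operatorname{supp}\hat F_\theta\subset\xi_\theta+\{\zeta:|\zeta\cdot\mathbf t_\theta|\lesssim N^{-1},\ |\zeta\cdot\mathbf n_\theta|\lesssim w^{-1}\}.\tag{9}$$
For a block $\tau$, write $F_\tau=\sum_{\theta\subset\tau}F_\theta$ and $\mathcal E_\tau=\sum_{\theta\subset\tau}\|F_\theta\|_2^2$. Let $\mathcal E$ be the sum over all caps, and put $\kappa=\lceil Nw^{-1/2}\rceil$. Since $\int\psi((x-x_Q)/w)^2|\phi_T(x)|\,dx\lesssim Nw$, we have
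$$\mathcal E\lesssim Nwn,\qquad\kappa^2\mathcal E\lesssim N^3n.\tag{10}$$

Group the caps into blocks $\sigma$ of $\kappa$ consecutive caps. Each $\hat F_\sigma$ is supported in an $O(w^{-1/2})\times O(w^{-1})$ rectangle. The dual norm is
$$\|y\|_\sigma=w^{-1/2}|y\cdot\mathbf t_\sigma|+w^{-1}|y\cdot\mathbf n_\sigma|,$$
and $|A_\theta y|\lesssim\|y\|_\sigma$ for $\theta\subset\sigma$.

**Step 2: Broad and narrow points.** Group the $\sigma$ into blocks of $K$, group those into blocks of $K$, and so on. The last block at each level may be short. The resulting tree has $O(1/\delta)$ levels.

Comparing each child of $\tau$ with the largest one gives
$$|F_\tau|\le3\max_{\tau'}|F_{\tau'}|+K\max_{\tau_1,\tau_2}|F_{\tau_1}F_{\tau_2}|^{1/2},$$
where $\tau'$ is a child and $\tau_1,\tau_2$ are distinct non-adjacent children. Iterating, if $|F(x)|>\lambda/2$, then either $|F_\sigma(x)|\gtrsim\lambda$ for some $\sigma$, or $|F_{\tau_1}F_{\tau_2}(x)|^{1/2}\gtrsim\lambda/K$ for some such triple $\tau,\tau_1,\tau_2$.

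The first case is acceptable, because $\sum_\sigma\|F_\sigma\|_4^4\lesssim\kappa^2\mathcal E$. For the second, we show that for $t\gtrsim1/K$,
$$|\{x\in Q:|F_{\tau_1}F_{\tau_2}|^{1/2}>t\}|\lessapprox\kappa^2\mathcal E_\tau t^{-4}+\mu^2\mathcal E_\tau t^{-6}.\tag{11}$$
Each cap belongs to $O(1/\delta)$ blocks, so (10) and (11) prove the lemma.

**Step 3: Heavy rectangles are rare.** Fix a block $\tau$ at level $j\ge1$, and put $\alpha=\min\{1,\kappa K^j/N\}$. Then $\tau$ has length $O(\alpha)$, and $\tau_1,\tau_2$ are separated by $\gtrsim\alpha/K$.

Tile the plane by rectangles $P$ with side $w^{1/2}$ along $\mathbf t_\tau$ and side $w^{1/2}/\alpha$ along $\mathbf n_\tau$. We consider only those that meet $Q$. If $x_P$ is the center of $P$, then $\|x-x_P\|_\sigma\lesssim1$ for $x\in P$ and $\sigma\subset\tau$. Define
$$S_P=\sum_{\sigma\subset\tau}\ \sup_{\|y\|_\sigma\le N^\delta}|F_\sigma(x_P+y)|^2,\qquad\omega_\sigma=w^{-3/2}\mathbf 1_{\{\|y\|_\sigma\le3N^\delta\}}.$$
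Each $F_\sigma$ is reproduced by convolution with a Schwartz function adapted to $\|\cdot\|_\sigma$. Hence
$$S_P\lesssim1+\sum_{\sigma\subset\tau}(|F_\sigma|^2*\omega_\sigma)(x)\qquad\text{for every }x\in P.$$

Number the caps consecutively and expand $|F_\sigma|^2=\sum F_i\overline{F_{i'}}$. Let $C_1$ be a large constant and choose $x_0\in P\cap Q$. For $x\in P$ and $y\in\operatorname{supp}\omega_\sigma$, we have $|A_\theta(x-y-x_0)|\lesssim N^\delta$. So packets whose tubes miss $x_0$ are negligible at $x-y$. By the hypothesis of the lemma, the terms with $|i-i'|\le C_1$ contribute $O(N^{2\delta}\mu)$ in total. Thus
$$S_P\le C_2N^{2\delta}\mu+C_2|H(x)|\quad(x\in P),\qquad H=\sum_{\sigma\subset\tau}\ \sum_{\substack{i,i'\in\sigma\\|i-i'|>C_1}}(F_i\overline{F_{i'}})*\omega_\sigma.$$

Put $d=|i-i'|\le\kappa$. By (9), every frequency $\zeta$ of $F_i\overline{F_{i'}}$ satisfies
$$|\zeta|=|\xi_i-\xi_{i'}|+O(N^{-1})\sim d/N,\qquad|\zeta\cdot\mathbf n_i|\lesssim w^{-1}.$$
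Given $\zeta$, the second condition leaves $O(1+N^2/(dw))=O(\kappa^2/d)$ values of $i$. The first then leaves $O(1)$ values of $i'$. By Plancherel's theorem and Cauchy–Schwarz,
$$\|H\|_2^2\lessapprox\sum_{i\ne i'}\frac{\kappa^2}{|i-i'|}\|F_iF_{i'}\|_2^2\lessapprox\kappa^2\mathcal E_\tau.$$

Call $P$ *heavy* if $S_P>2C_2N^{2\delta}\mu$, and *light* otherwise. On a heavy rectangle $S_P\lesssim|H|$ everywhere, so
$$\sum_{P\text{ heavy}}|P|S_P^2\lessapprox\kappa^2\mathcal E_\tau.\tag{12}$$

**Step 4: The estimate on heavy rectangles.** Let $\psi_P$ be $\psi$ adapted to $P$. In the frame $(\mathbf t_\tau,\mathbf n_\tau)$, the arc is the graph of a function $h$ with $|h'|\lesssim\alpha$ and $|h''|\sim1$. Let $u_\sigma$ be the abscissa of $\xi_\sigma$.

For $\sigma_1\subset\tau_1$ and $\sigma_2\subset\tau_2$, the Fourier support of $\psi_PF_{\sigma_1}F_{\sigma_2}$ lies in an $O(w^{-1/2})\times O(\alpha w^{-1/2})$ rectangle around $\xi_{\sigma_1}+\xi_{\sigma_2}$. Suppose that this meets the rectangle of another pair $(\sigma_1',\sigma_2')$. With $d=u_{\sigma_1}-u_{\sigma_1'}$, the mean value theorem gives
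$$u_{\sigma_2}-u_{\sigma_2'}=-d+O(w^{-1/2}),\qquad(\alpha/K)\,|d|\lesssim\alpha w^{-1/2}.$$
So these supports overlap $O(K)$ times. For heavy $P$ it follows that
$$\int_P|F_{\tau_1}F_{\tau_2}|^2\lesssim K\int\psi_P^2\Big(\sum_{\sigma\subset\tau}|F_\sigma|^2\Big)^2\lessapprox|P|S_P^2.$$
With (12), this gives the first term of (11).

**Step 5: The estimate on light rectangles.** Let $Y$ be the part of $Q$ covered by light rectangles. Apply the sampling theorem to each $F_\sigma$ at scale $w$. The coefficients have modulus $|F_\sigma(z)|$, where $z$ runs over a lattice. Attach to $z$ the tube $\{x:\|x-z\|_\sigma\le N^\delta/2\}$.

Consider a $w^{1/2}$-square that meets a light $P$. Each $\sigma$ has $\lessapprox1$ tubes meeting this square, and their centers satisfy $\|z-x_P\|_\sigma\le N^\delta$. So the squared moduli of their coefficients sum, over $\sigma\subset\tau$, to $\lessapprox S_P\lessapprox\mu$.

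Discard the coefficients below $N^{-100}$ and sort the others into $O(\log N)$ dyadic classes. In the class of size $a$, each such square meets $\lessapprox\mu a^{-2}$ tubes. The sixth powers of the $L^6$ norms of the packets in this class sum to $O(a^4\mathcal E_\tau)$. Theorem A therefore gives
$$\int_Y|F_{\tau_1}|^6+\int_Y|F_{\tau_2}|^6\lessapprox\mu^2\mathcal E_\tau,$$
up to negligible errors. This gives the second term of (11). ∎

## 4. Proof of the Lower Bound

Throughout this section $N\le q\le N^4$ and $1\le s\le q$. Constants are absolute.

### 4.1. Scattering a Configuration

**Lemma 8.** *Let $L\le N$ and $p\le N^4$ be positive integers, and fix $m=\lfloor N/L\rfloor$ disjoint blocks $\tau$ of $L$ consecutive caps. Suppose that each block carries a function $g^\tau=\sum_{\theta\subset\tau}g_\theta\in\mathcal F$ with*
$$\|g_\theta\|_2^2\lesssim bN^3,\qquad|g_\theta(x)|\lesssim(1+|x|/N^2)^{-10}.$$
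*Suppose that $|g^\tau|\ge\lambda\gtrsim1$ on a set $E^\tau\subset B_{N^2/4}$ of area $s_0\le s$, and that $q\lesssim mps_0\le q/4$. Then there is a $(q,s)$-random set with $\mathbb E|V|\sim q$ and*
$$\mathbb E\,\mathcal M(V)\gtrsim\frac{\lambda q}{(1+\sqrt{pb/N})\log N}.$$

*Proof.* For each $\tau$ and $1\le i\le p$, let $V_{\tau,i}=E^\tau+z_{\tau,i}$, where the $z_{\tau,i}$ are independent and uniform in $B_{N^2/2}$. Then
$$\sum_{\tau,i}\mathbb P(x\in V_{\tau,i})\le2mps_0N^{-4}\le\tfrac12qN^{-4}\le\tfrac12.$$
So the union $V$ is a $(q,s)$-random set. By independence, the part of $V_{\tau,i}$ covered by no other piece has expected area at least $s_0/2$. In particular $\mathbb E|V|\sim q$.

Take independent random signs and put
$$F(x)=\sum_{\tau,i}\varepsilon_{\tau,i}\,g^\tau(x-z_{\tau,i}).$$
For $x\in V_{\tau,i}$, Jensen's inequality gives $\mathbb E_\varepsilon|F(x)|\ge|g^\tau(x-z_{\tau,i})|\ge\lambda$. Hence
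$$\mathbb E\int_V|F|\gtrsim\lambda q.\tag{13}$$

For fixed $\theta$ and $x$, the value $F_\theta(x)$ is a sum of $p$ independent centered variables bounded by one. Their total variance is $O(pb/N)$. By Bernstein's inequality,
$$|F_\theta(x)|\le C(1+\sqrt{pb/N})\log N\tag{14}$$
with probability at least $1-N^{-100}$.

We have $\|\nabla F_\theta\|_\infty\lesssim p\le N^4$, and $|F_\theta|\lesssim1$ outside $B_{N^3}$. Take a union bound over the caps and over an $N^{-4}$-net of $B_{N^3}$. After increasing $C$, the bound (14) holds for all $\theta$ and $x$ with probability $1-O(N^{-85})$.

Since always $\int_V|F|\lesssim N^9$, the exceptional event contributes negligibly to (13). Outside it, $F$ divided by the right side of (14) belongs to $\mathcal F$. ∎

### 4.2. Square Root Cancellation and Focusing

*Proof of Theorem 2(ii).* As in [M], the term $\Lambda_0$ comes from random signs. The function $\sum_\theta\pm e(\xi_\theta\cdot x)\psi(x/N^2)$ lies in $\mathcal F$. So Khintchine's inequality gives $\mathcal M(V)\gtrsim N^{1/2}|V|$ for every $V\subset B_{N^2}$.

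For $\Lambda_1$, put
$$\rho_0=\min\{s^{1/3},(q/N)^{1/4}\},\qquad L=\lceil N/\rho_0\rceil,\qquad\rho=N/L\in[\rho_0/2,\rho_0].$$
Take
$$g_\theta(x)=e(\xi_\theta\cdot x)\,\psi(x\cdot\mathbf t_\theta/N,\ x\cdot\mathbf n_\theta/N^2).$$
Its Fourier support lies in $\theta$ because $c_0$ is small, and we may take $b=1$.

For a small constant $c$, let
$$E^\tau=\{x:|x\cdot\mathbf t_\tau|\le c\rho,\ |x\cdot\mathbf n_\tau|\le c\rho^2\}.$$
On $E^\tau$, all the phases $(\xi_\theta-\xi_\tau)\cdot x$ with $\theta\subset\tau$ are $O(c)$. Hence $|g^\tau|\ge L/4$ there.

The area of $E^\tau$ is $s_0=4c^2\rho^3\le s$. Take $p=\lfloor q\rho^{-4}\rfloor\ge N$, so that $q\lesssim mps_0\le q/4$. Lemma 8 gives
$$\mathbb E\,\mathcal M(V)\gtrsim\frac q{\log N}\cdot\frac N\rho\cdot\Big(\frac{N\rho^4}q\Big)^{1/2}\sim\frac{q\Lambda_1}{\log N}.\qquad∎$$

### 4.3. Weyl Sums

*Proof of Theorem 2(iii).* By (3) and part (ii), we may assume that $NJ^2<q<N^4/J$. It is then enough to attain $\Lambda_2$. For a small constant $c_1$, put
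$$L=\lceil NJ^{-1/2}\rceil,\qquad\rho=N/L\sim J^{1/2},\qquad R=\max\{1,\ c_1(q/NJ^2)^{1/3}\}.$$
Then $L\ge N^{1/2}$ and $R\le c_1L$.

The caps in a block have centers $(t_j,t_j^2)$, where $t_j=t_0+j/N$ and $0\le j<L$. Use the coordinates
$$u=(x_1+2t_0x_2)/N,\qquad v=x_2/N^2.$$
Fix $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$ and $\int\chi\ge\frac12$. Set
$$g_j(x)=\chi(j/L)\,e(t_jx_1+t_j^2x_2)\,\psi(u/L,v).$$

The frequencies of $g_j$ have the form $(t_j+\zeta_1,\ t_j^2+2t_0\zeta_1+\zeta_2)$, with $|\zeta_1|\le c_0/(NL)$ and $|\zeta_2|\le c_0N^{-2}$. Such a point is within
$$|2(t_0-t_j)\zeta_1+\zeta_2-\zeta_1^2|\le4c_0N^{-2}$$
of $\gamma(t_j+\zeta_1)$, so it lies in the $j$-th cap. The bounds required in Lemma 8 hold with $b=L$, and
$$|g^\tau(x)|=\psi(u/L,v)\,\Big|\sum_j\chi(j/L)\,e(ju+j^2v)\Big|.$$

For odd $r\le R$, for $0\le a<r$ coprime to $r$, and for $0\le a'<Lr$, consider the box
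$$u=a'/r+u',\quad v=a/r+v',\qquad|u'|\le c/L,\quad|v'|\le c/L^2.$$
These boxes are disjoint, since $R\le c_1L$. There are $\gtrsim LR^3$ of them, and each has area $4c^2\rho^3$ in the $x$ variables. Their total area is therefore $\gtrsim N\rho^2R^3\sim q/J=s$.

On such a box put $W(y)=\chi(y/L)\,e(u'y+v'y^2)$. Poisson summation gives
$$\sum_j\chi(j/L)\,e(ju+j^2v)=\frac1r\sum_{l\in\mathbb Z}\hat W(l/r)\sum_{j\bmod r}e\Big(\frac{aj^2+(a'+l)j}r\Big).$$
Every inner Gauss sum has modulus $r^{1/2}$. If $c$ is small then $|\hat W(0)|\ge L/4$, while $|\hat W(l/r)|\lesssim L(r/(L|l|))^2$ for $l\ne0$. So for small $c_1$, on every box,
$$|g^\tau|\gtrsim LR^{-1/2}\sim\Lambda_2.$$

The boxes have diameter $O(N)$ and lie in a ball of radius $O(N^2)$. After translating $g^\tau$ by $O(N^2)$, a fixed proportion of them lie in $B_{N^2/4}$. Let $E^\tau$ be a union of these boxes, using the same number for every $\tau$, with area $s\lesssim s_0\le s/4$. This is possible because $s>NJ\ge\rho^3$.

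Take $p=m$. Then $q\lesssim m^2s_0\le q/4$ and $pb\le N$. Lemma 8 gives $\mathbb E\,\mathcal M(V)\gtrsim q\Lambda_2/\log N$. ∎

## 5. Further Remarks

**The remaining range for the circle.** When $J<J_*$, our bounds for the circle do not match. Section 4.3 uses the arithmetic of the parabola, and we do not claim that $\Lambda_2$ is attained on the circle.

**Both terms of Theorem 4 are needed.** A single function $g^\tau$ from Section 4.2 has $n\sim\lambda\sim L$, and it attains $N^3n\lambda^{-4}$ on either curve. A single function from Section 4.3 has $n\sim L^2$ and $\lambda\sim LR^{-1/2}$, and it attains $N^3n^2\lambda^{-6}$ on the parabola.

**Unit balls.** The pieces in Section 4 are unions of parallelograms of width $\gtrsim1$. Covering them by unit balls changes $q$ and $s$ by constant factors and does not decrease $\mathcal M(V)$. So the examples are also available as random unions of unit balls.

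## Appendix A: Results in Fourier Analysis

The Stein–Tomas inequality states that $\|f\|_6\lesssim N^{-1}\|f\|_2$ when $\hat f$ is supported in the $O(N^{-2})$-neighborhood of $\Gamma$.

We use refined decoupling in the plane at $p=6$. It is [GIOW, Theorem 4.2 and Corollary 4.3], and it was found independently by Du and Zhang.

**Theorem A.** *For every $\epsilon>0$ the following holds if $\delta>0$ is small enough. Cover the $O(w^{-1})$-neighborhood of $\Gamma$ by boundedly overlapping $O(w^{-1/2})\times O(w^{-1})$ rectangles. Let $F=\sum_SF_S$ be a sum of wave packets with comparable $L^6$ norms. Here each $F_S$ has Fourier support in one of the rectangles, and it is essentially supported in a tube $S$, which is a dual $w^{1/2}\times w$ rectangle dilated by at most $w^\delta$. Let $Y$ be a union of $w^{1/2}$-squares in a square of side $O(w)$, each meeting at most $M$ of the tubes. Then*
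$$\int_Y|F|^6\lesssim_\epsilon w^\epsilon M^2\sum_S\|F_S\|_6^6.$$

## Appendix B: Probability Background

We use the matrix Chernoff inequality [T2, Theorem 5.1.1].

**Theorem B.** *Let $X_j$ be independent random $d\times d$ matrices with $0\preceq X_j\preceq I$ and $\sum_j\mathbb EX_j\preceq I$. Then $\mathbb E\|\sum_jX_j\|\le e-1+\log d$.*

We also use two scalar facts.

- Centered Gaussian variables $c_1,\dots,c_d$ of variance at most one satisfy $\mathbb E\max_i|c_i|^2\lesssim\log(2d)$, whatever their correlations.
- (Bernstein.) A sum of independent centered variables, bounded by one and with total variance $v$, exceeds $C(\sqrt{vt}+t)$ in modulus with probability at most $4e^{-t}$.
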